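# UNIFORMLY NONCRITICAL ORIENTED DISTANCE FUNCTIONS AND FREE DISPOSAL UP TO HOMEOMORPHISM IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a nontrivial closed subset $A$ of a real Hilbert space, let $\mu(A)$ be the infimum of the norms of all Clarke subgradients of its oriented distance function. This number bounds from below the multipliers obtained by scalarization in vector optimization. It is positive when $A$ is free disposal with respect to a solid convex cone. We prove that the converse holds, up to a homeomorphism of the space, if and only if the dimension is at most three or infinite. In Euclidean $\mathbb R^4$ there is a smooth domain with $\mu(A)>0$ whose boundary is the Whitehead manifold. In $\mathbb R^n$, $n\ge6$, the interior of every compact contractible smooth $(n-1)$-manifold is such a boundary. Under the stronger assumption $\mu(A)>0.99$, the converse holds up to homeomorphism in all dimensions.

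## 1. Introduction

A nonconvex vector optimization problem is usually analysed by turning it into a scalar one. The standard devices are the Gerstewitz function [10] and the oriented distance function $\Delta_A=d_A-d_{A^c}$ [14], and the resulting Lagrange multipliers are subgradients of these functions. For approximate solutions, the optimality condition contains an error term, and the subgradient is taken at an unknown point which need not lie on the boundary of the ordering set. One therefore needs a lower bound on all subgradients. This leads to the number
$$\mu(A):=\inf\{\|y^*\|:\ y\in Y,\ y^*\in\partial\Delta_A(y)\},$$
where $Y$ is the ambient space and $\partial$ is the Clarke subdifferential. We call $\Delta_A$ *uniformly noncritical* if $\mu(A)>0$.

Zaffaroni [24] developed scalarization by oriented distance for convex cones, and Gao and Yang [9] derived multiplier rules for convex co-radiant sets. Cornet and Czarnecki [6] and Czarnecki and Thibault [7] settled the local question: at a boundary point of a closed set, $0\notin\partial\Delta_A(y)$ exactly when the set is epi-Lipschitz there. Tang and Gao [22] studied sets that are free disposal with respect to a solid convex cone. They excluded zero subgradients on the boundary, and everywhere when the set is also nearly convex. It is natural to ask whether free disposal is the only reason for the subgradients to stay away from zero globally. A slowly spiralling half-plane shows that a change of coordinates must be allowed (Example 3.1). The question is then:

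*If $\mu(A)>0$, is $A$ free disposal with respect to a solid convex cone after a homeomorphism of the space?*

We know of no earlier treatment of this converse. Our first aim is to prove it in Hilbert spaces of dimension at most three or of infinite dimension, and in all Hilbert spaces when $\mu(A)>0.99$. Our second and main aim is to disprove it in Euclidean $\mathbb R^n$ for every $n\ge4$.

The topology behind the counterexamples is classical: there are manifolds $M$, not homeomorphic to $\mathbb R^{n-1}$, with $M\times\mathbb R\cong\mathbb R^n$ [11, 16, 23]. The idea of realizing such objects self-similarly is taken from Semmes [19]. These facts provide *some* function without critical points having $M$ as a level set. The difficulty is that the Euclidean distance is determined by the set and must be free of critical points at every scale, on both sides. We overcome it by attaching thin hairs to the set. We use the critical point theory of distance functions of Grove and Shiohama [12]. The number $\mu(A)$ is a two-sided global relative of the $\mu$-reach of Chazal, Cohen-Steiner and Lieutier [4].

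Sect. 2 collects notation and criteria for the absence of critical points. Sect. 3 contains the positive results. Sect. 4 shows how to remove critical points, and Sect. 5 constructs the counterexamples. Sect. 6 records the consequence for optimality conditions, and Sect. 7 concludes.

## 2. Preliminaries

Throughout, $Y\neq\{0\}$ is a real Hilbert space, identified with its dual, and $\mathbb R^n$ has the Euclidean norm. $B(x,r)$ is a closed ball and $\mathbb B=B(0,1)$. A set $A$ is *nontrivial* if $\emptyset\ne A\ne Y$, and *free disposal* with respect to a convex cone $K$ if $A+K=A$. The cone is *solid* if $\operatorname{int}K\neq\emptyset$. We write $\widehat A:=\operatorname{cl}(A^c)$.

Smooth means $C^\infty$. A *smooth domain* is a nontrivial closed subset of $\mathbb R^n$ which is a smooth $n$-dimensional submanifold with boundary. Near its boundary, $\Delta_A$ is smooth with gradient of norm one. Its outer unit normal is denoted by $\nu_A$.

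For a nonempty closed set $Z\subseteq\mathbb R^n$, let $\Pi_Z(y)$ be the set of points of $Z$ nearest to $y$. For $y\notin Z$ one has (see [5])
$$\partial d_Z(y)=\operatorname{conv}\{(y-p)/d_Z(y):p\in\Pi_Z(y)\}.\tag{1}$$
Expanding $\|z-p\|^2$ and averaging over $p$ gives
$$d_Z(z)^2\le d_Z(y)^2+2d_Z(y)\langle y^*,z-y\rangle+\|z-y\|^2,\qquad y^*\in\partial d_Z(y).\tag{2}$$
A *critical point of $Z$* is a point $y\notin Z$ with $y\in\operatorname{conv}\Pi_Z(y)$. A point $y\notin Z$ is not critical if some vector has positive inner product with all $y-p$, $p\in\Pi_Z(y)$.

**Lemma 2.1.** *Let $y\notin Z$ and $o\in\mathbb R^n$. Suppose that each $p\in\Pi_Z(y)$ satisfies $p+s(o-p)\in Z$ for small $s\ge0$. Then $y$ is not critical.*

*Proof.* Minimality gives $\langle y-p,o-p\rangle\le0$. Hence $\langle y-p,y-o\rangle\ge\|y-p\|^2>0$. □

Uniform bounds will come from invariance under a dilation.

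**Definition 2.2.** Fix $\lambda>1$. A function $f$ on $\mathbb R^n$ is *periodic* if there is $R$ such that $f(\lambda y)=f(y)$ whenever $\|y\|\ge R$. A set is *self-similar* if its characteristic function is periodic. A nontrivial closed set $Z$ is *admissible* if it is self-similar, has no critical point, and satisfies $\limsup_{\|y\|\to\infty}d_Z(y)/\|y\|<1$.

**Lemma 2.3.** (i) *If $A$ is a smooth domain and both $A$ and $\widehat A$ are admissible, then $\mu(A)>0$.*

(ii) *Let $Z$ be admissible. Let $Z_j$ be closed sets, self-similar with a common $R$, such that*
$$\sup_y\frac{|d_{Z_j}(y)-d_Z(y)|}{1+\|y\|}\to0.$$
*Suppose that each point of $Z$ has a neighborhood containing no critical point of $Z_j$ for large $j$. Then $Z_j$ is admissible for large $j$.*

*Proof.* If $d_Z(y)\le\theta\|y\|$ for large $y$, with $\theta<1$, then the nearest points of $y$ have norm at least $(1-\theta)\|y\|$. Self-similarity then gives $\Pi_Z(\lambda y)=\lambda\Pi_Z(y)$ for large $y$.

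(i) The function $y\mapsto\operatorname{dist}(0,\partial\Delta_A(y))$ is positive, lower semicontinuous and periodic.

(ii) The first observation applies to $Z_j$ uniformly for large $j$. So if infinitely many $Z_j$ have critical points, they have critical points $y_j$ in a fixed ball. Let $y_j\to y$ along a subsequence. Limits of points of $\Pi_{Z_j}(y_j)$ belong to $\Pi_Z(y)$, so Carathéodory's theorem gives $y\in\operatorname{conv}\Pi_Z(y)$. As $Z$ has no critical point, $y\in Z$. This contradicts the local hypothesis. □

In (ii), for large $j$, points close to $z\in Z$ have their nearest points in $Z_j$ close to $z$. Hence the local hypothesis concerns only the shape of $Z_j$ near $z$. It is automatic if $Z_j=Z$ in a fixed neighborhood of $z$ for large $j$.

The next lemma treats tubes around a submanifold. Its hypotheses do not restrict the steepness of the profile $\chi$.

**Lemma 2.4.** *Let $\Theta=(t,\zeta):B(x,\rho)\to\mathbb R\times\mathbb R^m$ be smooth, with $\zeta(x)=0$, and let $\Sigma=\zeta^{-1}(0)$. Assume that, on $B(x,\rho)$ and for all $\xi$,*
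$$\|D\Theta\|\le a,\quad\|D^2\Theta\|\le b,\quad\|D\Theta^T\xi\|\ge\sigma\|\xi\|,\qquad\text{where }\sigma>0,\ \ \rho ab\le\sigma^2.\tag{3}$$
*Let $\chi$ be a smooth function on $[0,\infty)$ which is constant near $0$. Put $G=t-\chi\circ d_\Sigma$ and $B'=\operatorname{int}B(x,\rho/100)$.*

(i) *$G$ is smooth on $B'$, and $\nabla G$ is nowhere in $B'$ a nonpositive multiple of $\nabla t$.*

(ii) *If a closed set $Z$ coincides in $B'$ with $\{G\ge0\}$ or with $\{G\le0\}$, then $Z$ has no critical point $y$ with $B(y,d_Z(y))\subseteq B'$.*

*Proof.* By scaling, assume $\rho=\sigma=1$. Then $a\ge1$ and $b\le1/a$. The orthogonal projector $Q$ onto $\ker D\zeta$ is $2b$-Lipschitz. For $x',x''\in\Sigma$, Taylor's formula gives
$$\operatorname{dist}(x''-x',T_{x'}\Sigma)\le\tfrac12\|x''-x'\|^2.$$
Consequently the nearest point map $\pi$ onto $\Sigma$ is single-valued, smooth and $2$-Lipschitz on $B(x,1/4)$, and it is constant along normal segments of length at most $1/2$ (cf. [8, Sect. 4]).

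Put $X(p)=Q(\pi p)\nabla t(p)$. This map is $5$-Lipschitz and $\|X(x)\|\ge1$. Hence
$$\langle X(p),X(y)\rangle\ge\tfrac12\|X(p)\|\|X(y)\|>0\qquad(p,y\in B').$$
Since $\nabla d_\Sigma(p)$ is normal to $\Sigma$ at $\pi p$, we have $\nabla G(p)=X(p)+N$ with $Q(\pi p)N=0$. This proves (i).

For (ii), let $p\in\Pi_Z(y)$. Then $y=p+\kappa\nabla G(p)$, where $\kappa\neq0$ has the same sign for all such $p$, and $|\kappa|\|N\|\le1/50$. As $\pi(p+\kappa N)=\pi p$, we get $\|\pi y-\pi p\|\le2|\kappa|\|X(p)\|$. Therefore
$$|\langle N,X(y)\rangle|=|\langle(Q(\pi y)-Q(\pi p))N,X(y)\rangle|\le\tfrac4{50}\|X(p)\|\|X(y)\|.$$
Thus $\langle\nabla G(p),X(y)\rangle>0$ for all $p\in\Pi_Z(y)$, and $y$ is not critical. □

Any fixed submersion $\Theta$ satisfies (3) on a sufficiently small ball.

## 3. Rigidity of sets with uniformly noncritical oriented distance function

Call $A\subseteq Y$ a *topological half-space* if a homeomorphism of $Y$ maps it onto a closed half-space. We begin with the elementary direction.

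**Proposition 3.1.** *Let $A$ be nontrivial, closed and free disposal with respect to a convex cone $K\supseteq B(k,r)$, $r>0$. Then $\langle y^*,k\rangle\le-r$ for all $y\in Y$ and $y^*\in\partial\Delta_A(y)$. In particular, $\mu(A)\ge r/\|k\|$. Moreover, $A$ is a topological half-space.*

*Proof.* For $s>0$ we have $A+B(sk,sr)\subseteq A$. If $y\in A$, this gives $d_{A^c}(y+sk)\ge d_{A^c}(y)+sr$. If $y+sk\notin A$, it gives $d_A(y+sk)\le d_A(y)-sr$. In the remaining case, split the segment at the point where it enters $A$. In all cases
$$\Delta_A(y+sk)\le\Delta_A(y)-sr.$$
This yields the bound. It also shows that $y\mapsto(\operatorname{proj}_{k^\perp}y,\Delta_A(y))$ is a homeomorphism onto $k^\perp\times\mathbb R$. □

Half-spaces are themselves free disposal with respect to solid cones. So the question of Sect. 1 asks whether $\mu(A)>0$ forces $A$ to be a topological half-space.

**Remark 1.** For closed sets in Hilbert space, Proposition 3.1 removes near convexity from the nonvanishing statement of [22, Theorem 4.6]. The corresponding normalization of subgradients of the Gerstewitz function is well known; see [21].

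The next lemma is a standard pseudo-gradient argument [3]. A related flow for rough domains is used in [1].

**Lemma 3.2.** *Let $A$ be nontrivial and closed, and let $\mu(A)>m>0$. There is a continuous flow $\theta_s$ on $Y$ such that*
$$\|\theta_s(y)-y\|\le s,\qquad\Delta_A(\theta_s(y))\ge\Delta_A(y)+ms\qquad(s\ge0).$$
*The map $(p,s)\mapsto\theta_s(p)$ is a homeomorphism of $\operatorname{bd}A\times\mathbb R$ onto $Y$ which takes $\operatorname{bd}A\times(-\infty,0]$ onto $A$. The set $\operatorname{bd}A$ is a contractible topological manifold modelled on a closed hyperplane of $Y$.*

*Proof.* For $y\in Y$, let $v$ be the direction of the element of least norm in $\partial\Delta_A(y)$. The Clarke derivative satisfies $\Delta_A^\circ(\cdot\,;-v)<-m$ at $y$, hence near $y$. A locally Lipschitz partition of unity gives a locally Lipschitz field $V$ with $\|V\|\le1$ and $\Delta_A^\circ(y;-V(y))<-m$ everywhere. Its flow has the stated properties.

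Each orbit meets $\operatorname{bd}A$ exactly once, at a time depending continuously on the initial point. This gives the homeomorphism, and $\operatorname{bd}A$ is contractible as a retract of $Y$. Near each boundary point, $\Delta_A$ increases strictly in a fixed direction $v$, so $\operatorname{bd}A$ is locally a continuous graph over $v^\perp$. □

**Theorem 3.3.** *Let $A\subseteq Y$ be nontrivial and closed, with $\mu(A)>0$. Then $A$ is a topological half-space in each of the following cases:*

(i) $\dim Y\le3$;

(ii) $\dim Y=\infty$;

(iii) $\mu(A)>0.99$.

*Proof.* By Lemma 3.2 it suffices to show that $\operatorname{bd}A$ is homeomorphic to a hyperplane. Case (i) follows from the classification of manifolds of dimension at most two. Case (ii) follows from the theorem of Henderson and Schori [13]: connected metrizable manifolds modelled on the same infinite-dimensional Hilbert space are homeomorphic if they are homotopy equivalent.

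In case (iii) we may assume $Y=\mathbb R^n$, $n\ge4$, and $0\in\operatorname{bd}A$. Take $m=0.99$. The function $g=\Delta_A-\|\cdot\|/4$ increases along the flow at rate at least $0.74$. Hence $N=g^{-1}(0)$ is homeomorphic to $\operatorname{bd}A$.

We claim that for $y\in N\setminus\{0\}$, no $y^*\in\partial\Delta_A(y)$ is a multiple of $y$. Rescale so that $\|y\|=1$ and $d_A(y)=1/4$. Put $z_\pm=\theta_{\pm1}(y)$ and $u_\pm=z_\pm-y$. Then
$$\|u_\pm\|\le1,\qquad\Delta_A(z_+)\ge1.24,\qquad\Delta_A(z_-)\le-0.74.$$
Since $\Delta_A$ is $1$-Lipschitz, $\|z_\pm\|\ge0.74$ and $\|u_+-u_-\|\ge1.98$. The parallelogram law gives $\|u_++u_-\|<0.29$. By (2) with $z=z_+$, we have $\langle y^*,u_+\rangle>0.95$.

If $y^*$ were a multiple of $y$, then $|\langle y,u_+\rangle|>0.95$, so $\|y+u_+\|<0.32$ or $\|y-u_+\|<0.32$. The first alternative says $\|z_+\|<0.32$, and the second gives $\|z_-\|<0.61$. Both are impossible, which proves the claim.

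By separation there is $v\perp y$ with $\langle y^*,v\rangle>0$ on $\partial\Delta_A(y)$. Choose smooth coordinates near $y$ whose first coordinate is $\|\cdot\|$ and whose last coordinate vector at $y$ is $v$. Then $N$ is locally a continuous graph over the first $n-1$ coordinates. Thus $\|\cdot\|:N\setminus\{0\}\to(0,\infty)$ is a proper topological submersion of manifolds. Such a map is a fibre bundle [20, Sect. 6].

It follows that $N$ is an open cone, with vertex $0$, over a compact space. Every compact subset of $N$ can therefore be moved into a Euclidean neighborhood of $0$ by a homeomorphism of $N$. So $N$ is an increasing union of open $(n-1)$-cells, and $N\cong\mathbb R^{n-1}$ by Brown's theorem [2]. □

Neither the homeomorphism nor the uniformity can be dropped, even in the plane.

**Example 3.1.** The map $z\mapsto ze^{i\epsilon\log(1+|z|^2)}$ of $\mathbb C$ and its inverse are $L$-Lipschitz with $L=1+2\epsilon$, where $\epsilon>0$. Let $A$ be the image of the closed upper half-plane. It contains no half-line, so it is not free disposal with respect to any nonzero cone.

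Let $d=d_A(y)>0$. Moving the preimage of $y$ downwards by $d/L$ produces a point $z$ with $\|z-y\|\le d$ and $d_A(z)\ge2d/L^2$. By (2), all subgradients at $y$ have norm at least $2L^{-4}-1$. The same holds inside $A$. Hence $\mu(A)\to1$ as $\epsilon\to0$.

**Example 3.2.** Let $A=\{y\in\mathbb R^2:|y_2|\le e^{y_1}\}$. All outer normals have negative first component, so by (1), $0\notin\partial\Delta_A(y)$ for every $y$. However, $\operatorname{bd}A$ is disconnected.

## 4. Removal of critical points of oriented distance function

The following theorem is our main tool. It assumes that the distance to the boundary has no critical points inside two regions, $\{f\le0\}$ and $\{f\ge1\}$. The region between them must be a periodic product, but its Euclidean shape is unrestricted.

**Theorem 4.1.** *Let $n\ge2$, and let $f:\mathbb R^n\to\mathbb R$ be smooth and periodic, with $\nabla f\ne0$ on $f^{-1}[0,1]$. Assume that $\{f\le1\}$ and $\{f\ge0\}$ are admissible. Then there is a smooth domain $A$ such that $\mu(A)>0$ and $\operatorname{bd}A$ is diffeomorphic to $f^{-1}(0)$.*

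We shrink $\{f\le1\}$ to $\{f\le0\}$ in small steps. Each piece that is removed is replaced by closely spaced, slightly diverging segments, so that it still looks filled from a distance.

Put $\alpha=1/100$. A *hairy domain* is a set $F\cup P$, where $F$ is a smooth domain, $P$ is the union of a locally finite family of disjoint smooth compact arcs, and both $F$ and $P$ are self-similar. Each arc, or *hair*, meets $F$ only at its initial point $q$, called its *root*. The unit tangent at $q$ differs from $\nu_F(q)$ by less than $\alpha$.

Each modification below is made at a family of places which is finite up to the dilations $\lambda^k$. At all sufficiently distant places we use dilated copies of the same modification. It is therefore enough to describe one place.

**Lemma 4.2.** *Let $F\cup P$ be an admissible hairy domain. At a self-similar set of roots $q$, let unit vectors $u_q$ be given periodically, with $\|u_q-\nu_F(q)\|<\alpha$. These hairs can be changed near their roots so that they start with segments in the directions $u_q$, and the hairy domain remains admissible.*

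*Proof.* Let $\gamma$ be the arclength parametrization of a hair with root $q$, and write $\nu=\nu_F(q)$ and $u=u_q$. Take a smooth $\beta:[0,\infty)\to[0,1]$ with $\beta=1$ near $0$, $\beta=0$ on $[1,\infty)$ and $|\beta'|\le2$. Put
$$\gamma_j(s)=\gamma(s)+\beta(js)\,(q+su-\gamma(s)).$$
In a fixed small neighborhood of $q$, and for large $j$, we have $\|\gamma_j'-\nu\|\le5\alpha$ and $\|\nu_F-\nu\|\le5\alpha$. In particular, $\gamma_j$ is again a hair. Let $Z_j$ be the new hairy domain. By Lemma 2.3(ii), we need only exclude critical points near $q$.

Let $y\notin Z_j$ be close to $q$. Put $d=d_{Z_j}(y)$ and $\omega_p=(y-p)/d$ for $p\in\Pi_{Z_j}(y)$. If $p\in F$, then $\|\omega_p-\nu\|\le5\alpha$. If $p\notin F$, then $\omega_p$ is orthogonal to the hair, so $|\langle\omega_p,\nu\rangle|\le5\alpha$.

Two nearest points $p,p'\notin F$ thus satisfy $|\langle p-p',\nu\rangle|\le10\alpha d$. The bound on $\gamma_j'$ then gives
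$$\|\omega_p-\omega_{p'}\|=\frac{\|p-p'\|}{d}\le\frac{1+5\alpha}{1-5\alpha}\,10\alpha\le12\alpha.$$
If there is a nearest point $p_0\notin F$, it follows that $\langle\omega_p,\nu+\omega_{p_0}\rangle\ge1-17\alpha>0$ for all nearest points $p$. Otherwise $\langle\omega_p,\nu\rangle>0$ for all of them. So $y$ is not critical. □

*Proof of Theorem 4.1.*

**Step 1: small pieces.** Call a *pattern* either a single closed ball or a family $\{\lambda^kB:k\ge0\}$ of disjoint closed balls. Write $\frac12B$ for the concentric ball of half the radius.

By periodicity and compactness, there are finitely many patterns with two properties. The interiors of the balls $\frac12B$ cover $f^{-1}[0,1]$. On each ball $B$, the gradient $\nabla f$ is nonzero and its direction is within $\alpha/4$ of a constant unit vector $v_B$.

Choose smooth periodic functions $\psi_1,\dots,\psi_m\ge0$, each supported in the balls $\frac12B$ of one pattern, whose sum is at most $1$ and equals $1$ on $f^{-1}[0,1]$. For $0\le l<L$ and $0\le i\le m$, put
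$$g_{l,i}=f-1+\frac{l+\psi_1+\dots+\psi_i}{L}.$$
For a large integer $L$, the directions of all $\nabla g_{l,i}$ are within $\alpha/2$ of $v_B$ on every $B$. Moreover, $\{g_{l,m}\le0\}=\{g_{l+1,0}\le0\}$. So the sets $\{g_{l,i}\le0\}$ form a finite decreasing chain of self-similar smooth domains from $\{f\le1\}$ to $\{f\le0\}$.

**Step 2: replacing a piece by hairs.** Let $g=g_{l,i-1}$, $g'=g_{l,i}$, $F=\{g\le0\}$ and $F'=\{g'\le0\}$. Suppose that $Z=F\cup P$ is an admissible hairy domain. We construct an admissible hairy domain $F'\cup P'$.

Let $B$ be a ball of the pattern of $\psi_i$. Choose $o\notin B$ so far away in the direction $-v_B$ that
$$u(y):=\frac{y-o}{\|y-o\|}\quad\text{satisfies}\quad\|u(y)-v_B\|<\alpha/2\quad\text{on }B.$$
Inside $B$, both $g$ and $g'$ increase strictly along rays from $o$. They coincide on $B\setminus\frac12B$. Hence each point of $(F\setminus F')\cap B$ lies on a unique segment of such a ray which starts on $\operatorname{bd}F'$, runs through $F\setminus F'$, and ends on $\operatorname{bd}F$. Call these pairwise disjoint segments *fibres*.

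By Lemma 4.2 we may assume that every hair with root $q\in\frac12B$ starts with a segment in the direction $u(q)$. Select finitely many fibres, including all those which end at a root, so that every point of $(F\setminus F')\cap B$ is within $1/j$ of a selected fibre. Let $Z_j$ be the union of $F'$, $P$ and the selected fibres.

This is a hairy domain. A selected fibre is either a new hair or a smooth prolongation of an old one, and it leaves $F'$ at an allowed angle. At an old root lying in $F'$ we have $\psi_i=0$, hence $\nabla\psi_i=0$, so the normal there is unchanged.

The sets $Z_j$ converge to $Z$ as required in Lemma 2.3(ii). To check the local hypothesis, let $z\in Z$. If $z\notin\operatorname{cl}(F\setminus F')$, then $Z_j=Z$ near $z$. Otherwise $z\in F\cap\frac12B$ for one of the balls $B$. In a fixed neighborhood of $z$, the set $P$ is then either empty or an initial segment of a hair lying on a ray from $o$. Every point of $Z_j$ in this neighborhood can be moved a little towards $o$ within $Z_j$. By Lemma 2.1 there are no critical points near $z$.

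Thus $Z_j$ is admissible for large $j$.

**Step 3: thickening the hairs.** Start with $\{f\le1\}$ and no hairs, and apply Step 2 along the chain. We obtain an admissible hairy domain $F\cup P$ with $F=\{f\le0\}$.

Extend each hair slightly at both ends to an arc $\Sigma$. Take thin disjoint tubular neighborhoods of these arcs, with coordinates $(s,z)$ such that $\|z\|=d_\Sigma$. In these coordinates the hair is $[0,\ell]\times\{0\}$, and $F=\{s\le b(z)\}$ for a smooth function $b$ with $b(0)=0$. With $\beta$ as in Lemma 4.2, let $A_j$ equal $F$ outside the tubes and
$$\{s\le b(z)+\ell\,\beta(j\|z\|)\}$$
inside them. For large $j$, this is a smooth domain whose boundary is diffeomorphic to $\operatorname{bd}F$.

In the sense of Lemma 2.3(ii), $A_j\to F\cup P$ and $\widehat{A_j}\to\{f\ge0\}$. Both limits are admissible. Near points outside $P$, nothing is changed for large $j$. At a point of $P$, Lemma 2.4 applies with $\Theta=(b(z)-s,z)$ and a radius independent of $j$. It excludes nearby critical points of both $A_j$ and $\widehat{A_j}$. Hence both sets are admissible for large $j$, and $\mu(A_j)>0$ by Lemma 2.3(i). □

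## 5. Uniformly noncritical oriented distance functions without free disposal

Fix a smooth nondecreasing function $\kappa:\mathbb R\to\mathbb R$ which is the identity near $[0,1]$ and is constant on $(-\infty,-1]$ and on $[2,\infty)$.

**Theorem 5.1.** *Let $n\ge5$. Let $W$ be a compact smooth $(n-1)$-manifold such that $W\times[0,1]$, with its corners rounded, is diffeomorphic to the closed $n$-ball. Then there is a smooth domain $A\subseteq\mathbb R^n$ with $\mu(A)>0$ whose boundary is diffeomorphic to $\operatorname{int}W$. For $n\ge6$, this applies to every compact contractible smooth $W$ of dimension $n-1$.*

*Proof.* Put $M=\operatorname{int}W$. Using a collar, choose a proper smooth $\varphi:M\to[0,\infty)$ with no critical value in $[1/4,\infty)$ and with $\{\varphi\le1/2\}\cong W$. Choose a smooth field $\xi$ on $M$ with $0\le d\varphi(\xi)\le\varphi$, and with $d\varphi(\xi)=\varphi$ where $\varphi\ge1/2$.

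The set $B=\{\varphi^2+t^2\le1\}\subseteq M\times\mathbb R$ is the rounded product, hence a ball. The field $\Xi=\xi+t\partial_t$ is complete, and outside $\operatorname{int}B$ it increases $\varphi^2+t^2$ at rate at least $1$. A diffeomorphism $\mathbb B\to B$, adjusted in a collar, therefore extends to an identification $\mathbb R^n=M\times\mathbb R$ in which $\Xi(y)=y$ for $\|y\|\ge1$.

Let $\psi$ be smooth and convex, with $\psi=2$ on $[0,1]$ and $\psi(s)=s$ for $s\ge3$. Then $\psi(s)\ge\max\{2,s\}$ and $0\le s\psi'(s)\le\psi(s)$. Define
$$U_\pm=\{\pm t\ge\psi(\varphi)\},\qquad f=\kappa\Big(\frac12+\frac{t}{2\psi(\varphi)}\Big).$$
The ratio $|t|/\psi(\varphi)$ is nondecreasing along $\Xi$, and it is constant along $\Xi$ where $\varphi\ge3$. It follows that $f$ is periodic with $\lambda=2$. It also follows that $\widehat{U_+}=\{f\le1\}$ and $\widehat{U_-}=\{f\ge0\}$ are star-shaped about $0$. By Lemma 2.1 they have no critical points.

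The rays from $0$ through the open set $\{|t|<\varphi/2\}\cap\operatorname{bd}B$ miss $U_\pm$. After composing the identification of $B$ with a Möbius transformation of $\mathbb B$, we may assume that $U_+\cup U_-$ lies in a circular cone of half-angle $\pi/6$. Then $d_{\widehat{U_\pm}}(y)\le\|y\|/2$, so both sets are admissible. Theorem 4.1 applies, and $f^{-1}(0)\cong M$.

Finally, if $W$ is contractible, then $W\times[0,1]$ is contractible and its boundary, the double of $W$, is simply connected. For $n\ge6$ it is a ball by the h-cobordism theorem [17, Sect. 9]. □

In dimension four we use the Whitehead manifold [23], which has the following description. Let $T_0\subseteq\operatorname{int}T_1\subseteq S^3$ be unknotted solid tori, with $T_0$ a tube around the Whitehead curve in $T_1$. In particular, $T_0$ is null-homotopic in $T_1$. Take an orientation-preserving diffeomorphism $h$ of $S^3$ with $h(T_0)=T_1$, and put $T_k=h^k(T_0)$. Then $M=\bigcup_{k\in\mathbb Z}T_k$ is contractible but not homeomorphic to $\mathbb R^3$.

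**Theorem 5.2.** *There is a smooth domain $A\subseteq\mathbb R^4$ with $\mu(A)>0$ whose boundary is diffeomorphic to the Whitehead manifold $M$.*

*Proof.* We replace the sets $U_\pm$ of the preceding proof by infinite chains of thin tubes around annuli. Each tube opens into the next, much thicker one.

**Step 1: self-similar coordinates.** Define $H(x,t)=(h(x),2t)$ on $M\times\mathbb R$. Homotopic embedded circles in a $4$-manifold are ambient isotopic. So the core circle of $T_0\times[-1,1]$, and with it this whole set, can be moved into a small ball within $\operatorname{int}T_1\times(-2,2)$. Hence there is a smooth closed $4$-ball $B$ with
$$T_0\times[-1,1]\subseteq\operatorname{int}B,\qquad B\subseteq\operatorname{int}T_1\times(-2,2).$$
Then $B\subseteq\operatorname{int}H(B)$, and the balls $H^k(B)$ exhaust $M\times\mathbb R$.

Let $e_0:\mathbb B\to B$ be a diffeomorphism. By the disc theorem [15, Ch. 8], there is a diffeomorphism $e:\mathbb B\to B$ which equals $e_0$ near $\operatorname{bd}\mathbb B$ and satisfies $e(y/2)=H^{-1}e_0(y)$ on $\mathbb B$. Extend it by $e(2y)=He(y)$ for $\|y\|\ge1/2$. This identifies $M\times\mathbb R$ with $\mathbb R^4$ in such a way that $B=\mathbb B$ and $H(y)=2y$ for $\|y\|\ge1$.

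Write $T_0=S^1\times D^2$, with disc coordinate $z$ and core $c=\{z=0\}$. By the inclusions above, we can fix $\epsilon,\eta\in(0,1/10)$ such that, with $J=[2-4\epsilon,4+8\epsilon]$,
$$T_0\times J\subseteq\{1+\eta<\|y\|<4\},\qquad O:=T_0\times[2-4\epsilon,2+4\epsilon]\subseteq\{\|y\|<2\}.\tag{4}$$
We describe the construction for $t>0$. It is carried out simultaneously for $t<0$, with $-t$ in place of $t$ and with common constants.

**Step 2: enlarging the dilation factor.** For every large $\lambda$ we construct a radial diffeomorphism $S(y)=\varrho(\|y\|)y/\|y\|$ of $\mathbb R^4$ such that
$$S(y)=y\quad(\|y\|\le2),\qquad S(\lambda y)=2S(y)\quad(\|y\|\ge1+\eta),$$
and, for $1\le\|y\|\le2\lambda$,
$$\|DS(y)\|\le C\|y\|^{-1},\quad\|D^2S(y)\|\le C\|y\|^{-2},\quad\|DS(y)^{-1}\|\le C\|y\|^{3/2}.\tag{5}$$
Here and below, $C$ denotes constants independent of $\lambda$.

Fix a smooth $\varrho_\infty$ with $\varrho_\infty'>0$, equal to $s$ on $[0,2]$ and to $2+\eta-s^{-1/2}$ for large $s$. Fix a smoothed maximum $\mathrm m(a,b)$, equal to $\max\{a,b\}$ when $|a-b|\ge\eta$, whose partial derivatives are nonnegative with sum $1$. Put $\varrho(s)=s$ on $[0,1]$ and
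$$\varrho(s)=\mathrm m(\varrho_\infty(s),2s/\lambda)\qquad(1\le s\le2\lambda).$$
Then $\varrho(\lambda s)=2\varrho(s)$ on $[1+\eta,2]$, and we extend $\varrho$ by this identity.

On $[1,2\lambda]$, the derivative $\varrho'$ is a convex combination of $\varrho_\infty'$ and $2/\lambda$. The second term occurs only where $2s/\lambda\ge1/2$. Hence $s^{-3/2}/C\le\varrho'\le C/s$ and $|\varrho''|\le C/s^2$, which gives (5).

Put $\tau=t\circ S$. There is $\rho\in(0,1/2)$, *independent of $\lambda$*, with the following properties.

(a) On each ball of radius $\rho$ centred in $2\lambda\mathbb B$, the oscillation of $\tau$ is less than $\epsilon$.

(b) If $S(x)\in c\times[2-3\epsilon,4-3\epsilon]$, then $S(B(x,\rho))\subseteq\operatorname{int}T_0\times J$, and $\Theta=(t,z)\circ S$ satisfies (3) on $B(x,\rho)$.

Indeed, $S$ is Lipschitz uniformly in $\lambda$. By (5), we may take $a=C\|x\|^{-1}$, $b=C\|x\|^{-2}$ and $\sigma=\|x\|^{-3/2}/C$ in (3), so $ab/\sigma^2$ is uniformly bounded. Fix $w=\rho/1000$.

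**Step 3: the chain of tubes.** By contracting the discs of $T_0$, choose a diffeomorphism $\phi$ supported in $\operatorname{int}O$ which preserves $t$, fixes $c\times\mathbb R$, and maps $T_{-1}\times\{2\}$ into the open $w$-neighborhood of $c\times\{2\}$. It does not depend on $\lambda$.

Let $\Phi$ be the composition of the disjointly supported maps $H^k\phi H^{-k}$, $k\ge0$, and of their counterparts for $t<0$. Put $\Psi=\Phi^{-1}\circ S$. Then
$$t\circ\Psi=\tau,\qquad\Psi(\lambda y)=H\Psi(y)\quad(\|y\|\ge1+\eta).$$
Consider the annuli
$$\Sigma=\Psi^{-1}(c\times J),\qquad\Sigma'=\phi\big(h^{-1}(c)\times[2-4\epsilon,2+4\epsilon]\big).$$
Where $\tau\le4-2\epsilon$, the annulus $\Sigma$ coincides with $S^{-1}(c\times J)$. Where $\tau\ge4-8\epsilon$, it coincides with $\lambda\Sigma'$. Note that $\Sigma'$ does not depend on $\lambda$.

Let $\chi:[0,\infty)\to[2,4]$ be smooth and nondecreasing, with $\chi=2$ on $[0,w]$ and $\chi=4$ on $[2w,\infty)$. Define
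$$G=\tau-\chi\circ d_\Sigma,\qquad P=\{d_\Sigma\le2w,\ G\ge0,\ \tau\le4\},\qquad U_+=\bigcup_{k\ge0}\lambda^kP.$$
For large $\lambda$,
$$\Psi(P)\subseteq\operatorname{int}T_0\times[2,4],\qquad T_{-1}\times\{2\}\subseteq\Psi(\{d_\Sigma<w,\ \tau=2\}).\tag{6}$$
The second inclusion follows from the choice of $\phi$. For the first, let $y\in P$ and $x\in\Pi_\Sigma(y)$. If $\tau(x)\le4-3\epsilon$, use (a), (b) and the invariance of $\operatorname{int}T_0\times[2,4-2\epsilon]$ under $\Phi$. Otherwise $y/\lambda$ is within $2w/\lambda$ of the compact set $\Sigma'\cap\{|t-2|\le2\epsilon\}$. For large $\lambda$ it then lies in $\phi(\operatorname{int}T_{-1}\times(2-4\epsilon,2+4\epsilon))$, as required.

By (6), the top $P\cap\{\tau=4\}$ lies in the relative interior of the bottom $\lambda P\cap\{\tau=4\}$ of the next tube. Near this top, $P\cup\lambda P=\{G\ge0\}$. So near each of its points, $U_+$ is a dilated copy of $\{G\ge0\}$.

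Lemma 2.4 applies along the lower part of $\Sigma$ by (b). For large $\lambda$ it also applies along the upper part, where $\lambda^{-1}P$ is a tube of radius $2w/\lambda$ around the fixed surface $\Sigma'$, and $t|_{\Sigma'}$ has no critical points. Part (i) of that lemma shows that $U_+$ is a self-similar smooth domain, and that
$$\text{its inner normal is nowhere a negative multiple of }\nabla\tau.\tag{7}$$

**Step 4: $\widehat{U_+}$ is admissible for large $\lambda$.** First let $y\in P$ with $\tau(y)\le4-4\epsilon$, and let $x\in\Pi_\Sigma(y)$. On $B(x,\rho)$ we have $\tau<4$, so $P=\{G\ge0\}$ there. A point at distance $3w$ from $x$ in a direction normal to $\Sigma$ is outside $P$, and hence $d_{\widehat P}(y)\le5w$. Since $7w<\rho/100$, Lemma 2.4(ii) shows that $y$ is not critical for $\widehat P$.

Every point of $U_+$ can be written as $\lambda^ky$ with $k\ge0$, where one of the following holds:

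(I) $y\in P$ and $2+\epsilon\le\tau(y)\le4-4\epsilon$;

(II) $y\in(P\cup\lambda^{-1}P)\cap O$ and $2-2\epsilon\le t(y)\le2+\epsilon$.

In case (I), and in case (II) with $k=0$, the set $\lambda^{-k}U_+$ coincides with $P$ on the ball $B(x,\rho)$ just considered. These cases are settled.

In the remaining case, $y$ lies in a fixed compact subset of $\operatorname{int}O$, and $\lambda^{-k}U_+$ coincides in $O$ with $P\cup\lambda^{-1}P$. In $O\cap\{|t-2|\le3\epsilon\}$, the set $P$ is independent of $\lambda$, while
$$\lambda^{-1}P=\{d_{\Sigma'}\le2w/\lambda,\ \ \chi(\lambda d_{\Sigma'})\le2t\le4\}.$$
As $\lambda\to\infty$, the distance to the complement of $P\cup\lambda^{-1}P$ therefore converges to $d_{\widehat P}$, uniformly on the points in question.

Suppose that there are critical points $y_\lambda$ of this type for a sequence $\lambda\to\infty$, and let $y_\lambda\to y$. As in the proof of Lemma 2.3, $y\in\operatorname{conv}\Pi_{\widehat P}(y)$. By the first paragraph of this step, $y\in\widehat P$. Hence the nearest points of $y_\lambda$ also converge to $y$.

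If $y\notin\Sigma'\cap\{t\le2\}$, then $P\cup\lambda^{-1}P=P$ near $y$ for large $\lambda$, and the first paragraph gives a contradiction. If $y\in\Sigma'\cap\{t\le2\}$, then by (6), in a fixed neighborhood of $y$,
$$P\cup\lambda^{-1}P=\{2t\ge\chi(\lambda d_{\Sigma'})\}.$$
Here only the profile depends on $\lambda$, so Lemma 2.4(ii) gives a contradiction.

Thus, for large $\lambda$, the set $\widehat{U_+}$ has no critical point. The same estimates give $d_{\widehat{U_+}}(y)\le6w\|y\|$ for all $y$. Fix $\lambda$ so that both $\widehat{U_+}$ and $\widehat{U_-}$ are admissible.

**Step 5: the region between $U_-$ and $U_+$ is a periodic product.** Put $\widetilde U_\pm=\Psi(U_\pm)$. At boundary points of $\widetilde U_+$ with $t=2$ or $t=4$, the profile has zero derivative, so $\partial_t$ points strictly inwards. By (6), (7) and a partition of unity, there is a smooth field $V$ on $M\times[2,4]$ such that:

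- $dt(V)=1$;
- $V$ points strictly into $\widetilde U_+$ along its boundary;
- $V=\partial_t$ outside a compact subset of $\operatorname{int}T_0\times(2,4)$.

Extend $V$ to $t\ge2$ by $H_*V=2V$, and put $V=\partial_t$ for $|t|\le2$. Define it in the same way for $t\le-2$, with $dt(V)=1$ and $V$ pointing strictly out of $\widetilde U_-$. The resulting field is complete.

If $x\in T_k$ with $k\ge0$, the orbit of $(x,0)$ remains in $T_k\times\mathbb R$ up to $t=2^{k+2}$. By (6), $T_k\times\{2^{k+2}\}\subseteq\widetilde U_+$. So each orbit crosses $\operatorname{bd}\widetilde U_+$ exactly once, transversally, at a height $t_+>0$. Likewise it crosses $\operatorname{bd}\widetilde U_-$ once, at a height $t_-<0$. Regard $t_\pm$ as smooth functions which are constant on orbits, and put
$$f_0=\frac{t-t_-}{t_+-t_-},\qquad f=\kappa\circ f_0\circ\Psi.$$

For $x\notin T_0$, the map $H$ takes the orbit of $(x,0)$ onto that of $(h(x),0)$ and doubles $t_\pm$. So $f_0\circ H=f_0$ on these orbits. On the union of the orbits through $T_1\times\{0\}$, the set $\{-1\le f_0\le2\}$ is compact. Hence $f$ is periodic.

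The function $f$ has nonzero gradient on $f^{-1}[0,1]$. Moreover, $\{f\le1\}=\widehat{U_+}$, $\{f\ge0\}=\widehat{U_-}$ and $f^{-1}(0)\cong M$. Theorem 4.1 completes the proof. □

We can now answer the question of Sect. 1.

**Theorem 5.3.** *For a nonzero real Hilbert space $Y$, the following statements are equivalent.*

(a) *Every nontrivial closed $A\subseteq Y$ with $\mu(A)>0$ is mapped by some homeomorphism of $Y$ onto a set which is free disposal with respect to a solid convex cone.*

(b) $\dim Y\le3$ *or* $\dim Y=\infty$.

*When (a) fails, it fails for a smooth domain.*

*Proof.* Theorem 3.3 gives (b)$\Rightarrow$(a). For the converse, by Proposition 3.1 it suffices to find, for each $n\ge4$, a smooth domain $A\subseteq\mathbb R^n$ with $\mu(A)>0$ whose boundary is not homeomorphic to $\mathbb R^{n-1}$.

For $n=4$, use Theorem 5.2. For $n=5$, apply Theorem 5.1 to Mazur's manifold $W$ [16]: its boundary is not simply connected, and $W\times[0,1]$ is a smooth ball. For $n\ge6$, apply Theorem 5.1 to a compact contractible smooth $(n-1)$-manifold $W$ whose boundary is not simply connected, as provided by Newman's construction [18]. In the last two cases, $\operatorname{int}W$ is not simply connected at infinity, so it is not homeomorphic to $\mathbb R^{n-1}$. □

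**Remark 2.** The counterexamples are epi-Lipschitz at every point. By Lemma 3.2, they and their complements are contractible. What distinguishes them from free disposal sets is the topology of the boundary at infinity.

For $n\ge6$, Lemma 3.2 and Theorem 5.1 also give a classification. The interior of a compact smooth $(n-1)$-manifold $W$ is diffeomorphic to the boundary of a smooth domain $A\subseteq\mathbb R^n$ with $\mu(A)>0$ if and only if $W$ is contractible.

## 6. Optimality conditions with nonzero multipliers

Let $X$ be a Banach space, $\Omega\subseteq X$ a closed set, and $F:X\to Y$ a continuously Fréchet differentiable map. Let $E\subseteq Y$ be nontrivial and closed, with $0\notin\operatorname{int}E$. A point $\bar x\in\Omega$ is *weakly $E$-efficient* if
$$(F(\Omega)-F(\bar x))\cap(-\operatorname{int}E)=\emptyset.$$

**Corollary 6.1.** *Let $\bar x$ be weakly $E$-efficient, and put $\varepsilon=d_E(0)$. For each $\delta>0$ there are $\hat x\in\Omega\cap B(\bar x,\delta)$ and $y^*\in Y$ such that*
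$$0\in\nabla F(\hat x)^*y^*+\frac\varepsilon\delta\,\mathbb B_{X^*}+N(\Omega;\hat x),\qquad\mu(E)\le\|y^*\|\le1,$$
*where $N$ is the Clarke normal cone. If $E$ is free disposal with respect to a solid convex cone $K$, then also $\langle y^*,k\rangle\ge d_{K^c}(k)$ for all $k\in K$.*

*Proof.* The function $x\mapsto\Delta_{-E}(F(x)-F(\bar x))$ is nonnegative on $\Omega$ and equals $\varepsilon$ at $\bar x$. As in [22, Theorem 5.4], Ekeland's principle and Clarke's sum and chain rules give the inclusion with $y^*\in\partial\Delta_{-E}(F(\hat x)-F(\bar x))$. The bounds follow from $\mu(-E)=\mu(E)$ and from Proposition 3.1 applied to $-E$ and $-K$. □

**Remark 3.** In [22, Remark 9(ii)], the multiplier is asserted to be nonzero when $E$ is convex. In the present setting convexity is unnecessary. By Theorem 5.3, for any finite number of objectives from four on, the uniform lower bound also holds for some ordering sets which no homeomorphism of the objective space makes free disposal with respect to a solid convex cone.

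## 7. Conclusion

For closed sets in a real Hilbert space, a uniform lower bound on the Clarke subgradients of the oriented distance function implies free disposal with respect to a solid cone, up to homeomorphism, exactly in dimensions one, two, three and infinity. The bound $\mu(A)>0.99$ implies it in every dimension. We have not determined the best constant in place of $0.99$. The counterexamples use the Euclidean norm, and we do not know whether they exist for every norm on $\mathbb R^n$, $n\ge4$.
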